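\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The sharp sample size for learning low bending and\\ low distortion manifold embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
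\maketitle

\begin{abstract}
The encoder of an autoencoder can be driven towards a flat and isometric embedding of the data manifold by a loss evaluated on $n$ random pairs of points at distance less than $\eps$. Braunsmann, Rajkovi\'c, Rumpf and Wirth identified the $\Gamma$-limit of this loss when first $n\to\infty$ and then $\eps\to0$, for smooth encoders with bounds on their derivatives. We take both limits at once and require neither smoothness nor bounds. Our main theorem gives $\Gamma$-convergence and compactness, with respect to convergence in measure, whenever $n\eps$ is large compared with the Vapnik--Chervonenkis entropy of the encoder class. On every data manifold of dimension at least two, this condition cannot be weakened. For leaky ReLU networks of width $w$, superlogarithmic depth $L$ and arbitrary weights, the threshold is $n=w^2L^2/\eps$ up to logarithmic factors. Above it, empirical minimizers converge to minimizers of the geometric energy. Below it, the networks can tear the manifold unnoticed, and the $\Gamma$-limit is zero.
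\end{abstract}

\section{Introduction}
High-dimensional data often lie on a manifold of low dimension, and an \emph{autoencoder} describes this manifold by mapping it into a Euclidean \emph{latent space}. Good reconstruction alone says little about the geometry of this \emph{encoder map}, so the map is usually regularized. The \emph{low bending and low distortion} loss of Braunsmann, Rajkovi\'c, Rumpf and Wirth \cite{BRRW21,BRRW24} uses $n$ random pairs of points that are less than $\eps$ apart. It asks the encoder to preserve the distance and the midpoint of each pair.

The main theorem of \cite{BRRW24} (Theorem 2 there) concerns the expectation of this loss, that is, the case $n=\infty$. It states Mosco-convergence in $H^2$ to a local energy $\cE$ as $\eps\to0$. The encoders have to be of class $C^{2,1}$, with gradients and Hessians whose Lipschitz constants are $o(1/\eps)$. This leaves out finite samples, and it leaves out the leaky ReLU activation used in the experiments of that paper. Its last section raises the questions whether the two limits can be taken simultaneously and whether the restriction on the encoders is needed.

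Several lines of work bear on these questions. Limits of nonlocal difference energies go back to \cite{BBM}; see \cite{Ponce} for $\Gamma$-convergence, \cite{Borghol} for higher order differences and \cite{KM} for first order differences on manifolds. Gobbino \cite{Gobbino} showed that first order energies whose integrand saturates at height $1/\eps$ converge to the Mumford--Shah functional; see \cite{Brusca} for recent developments. Discrete-to-continuum limits on point clouds, as in \cite{GTS}, use all edges of a connected neighborhood graph. Here, in contrast, no two sampled pairs share a point, and only the encoder class couples them. For neural network discretizations of variational problems, $\Gamma$-convergence is studied with exact integration in \cite{MZ} and with Monte Carlo integration in \cite{BB}. The survey \cite{Makridakis} points to the lack of a coercivity bound as an obstacle for sampled energies.

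This paper answers both questions and determines the sample size required. Let $\cH$ be the logarithm of the growth function of the encoder class, defined in \eqref{eq:entropy}. The results are as follows.

We prove that the sampled loss $\Gamma$-converges to $\cE$ and is equicoercive as soon as
\begin{equation}\label{eq:intro}
\frac{n\eps}{1+\cH}\longrightarrow\infty
\end{equation}
(Theorem~\ref{thm:main}). The encoders may be arbitrary Borel maps. Empirical minimizers converge, and so do their first and second difference quotients. For $n=\infty$ we obtain the theorem of \cite{BRRW24} without its regularity hypothesis (Corollary~\ref{cor:mosco}).

We show that \eqref{eq:intro} is optimal, with no logarithmic gap, on every manifold of dimension at least two (Theorem~\ref{thm:sharp}). The reason is that only about $n\eps$ pairs cross a given hypersurface, so a class of entropy comparable to $n\eps$ can hide a tear from all of them. This also explains why the power of $\eps$ does not depend on the dimension.

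For deep leaky ReLU networks without weight bounds, we locate the transition between the limits $\cE$ and $0$ up to logarithmic factors (Theorem~\ref{thm:relu}).

The proof of Theorem~\ref{thm:main} has two parts. First, the sampled loss is bounded below by the expectation of a truncated loss. This uses the symmetrization of \cite{VC} in the offset form of \cite{LRS}, and the principle, stressed in \cite{Mendelson}, that lower bounds do not need a bounded loss. Second, truncation at a height much larger than $1/\eps$ does not affect the limit. This critical height, and the idea of chaining differences along lines, come from \cite{Gobbino}. We obtain the second order statement on manifolds from an exact discrete Taylor formula along the geodesic flow.

Section~\ref{sec:loss} introduces the loss and the sampling. Section~\ref{sec:analysis} contains the analysis: function spaces in Section~\ref{sec:prelim}, truncated energies in Section~\ref{sec:trunc}, the joint limit in Section~\ref{sec:limit} and its optimality in Section~\ref{sec:sharp}. Networks are treated in Section~\ref{sec:relu}, and Section~\ref{sec:open} lists what remains open.

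\section{A sampled low bending and low distortion regularization}\label{sec:loss}
Let $M_0$ be a smooth $m$-dimensional manifold without boundary, embedded in $\R^N$. It carries a smooth metric $g$, not necessarily the induced one, with distance $d$ and volume $V_g$. The data manifold $M\subset M_0$ is open and connected, with compact closure and a possibly empty Lipschitz boundary. Fix $r_0\in(0,1)$ below the injectivity radius of $M_0$ at all points of $\overline M$. Fix also $C_E$ such that $C_E^{-1}d(x,y)\le|x-y|\le C_Ed(x,y)$ on $\overline M$. An \emph{encoder} is a Borel map $\phi\colon M\to\R^l$.

\subsection{The loss of a pair of points}
We describe pairs by tangent vectors. For a fixed $a\in[0,1)$ and $0<\tau<r_0$ put
\[
\Omega=\{(x,v)\in TM: a<|v|<1\},\qquad
\Omega_\tau=\{(x,v)\in\Omega:\exp_x(tv)\in M\text{ for all }t\in[0,\tau]\}.
\]
The sets $\Omega_\tau$ are open and increase to $\Omega$ as $\tau\downarrow0$. Let $\pi(x,v)=x$, let $\Phi_t$ be the geodesic flow of $M_0$, and let $\mathrm d\mu=\mathrm dv\dd V_g(x)$ be the Liouville measure. The flow preserves $|v|$ and $\mu$. Hence
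\begin{equation}\label{eq:liouville}
\int_{\Omega_\tau}f\circ\Phi_t\dd\mu\le\int_\Omega f\dd\mu\qquad\text{for }f\ge0\text{ and }0\le t\le\tau .
\end{equation}

Given a sampling radius $\eps\in(0,r_0)$, the vector $\xi=(x,v)\in\Omega_\eps$ stands for the pair $x$, $\exp_x(\eps v)$, which has distance $\eps|v|$ and midpoint $\exp_x(\eps v/2)$. The difference quotients of \cite{BRRW24} are
\[
\partial^1_\eps\phi(\xi)=\frac{\phi(\exp_x\eps v)-\phi(x)}{\eps|v|},\qquad
\partial^2_\eps\phi(\xi)=4\,\frac{\phi(\exp_x\eps v)-2\phi(\exp_x\frac\eps2v)+\phi(x)}{\eps^2|v|^2}.
\]
We extend them by zero to $\Omega$. Their local counterparts, with $\bar v=v/|v|$ and understood componentwise, are
\[
\partial^1_0\phi(\xi)=g(\Grad\phi(x),\bar v),\qquad \partial^2_0\phi(\xi)=g(\Hess\phi(x)[\bar v],\bar v).
\]
For $\eps\ge0$ the loss of $\xi$ is
\[
\ell_\eps[\phi](\xi)=\gamma(|\partial^1_\eps\phi(\xi)|)+\lambda|\partial^2_\eps\phi(\xi)|^2 .
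\]
Here $\lambda>0$, and $\gamma\colon[0,\infty)\to[0,\infty)$ is continuous with $\gamma(1)=0$ and $s^2/C-C\le\gamma(s)\le C(1+s^2)$. The choice made in \cite{BRRW24} is
\begin{equation}\label{eq:gamma}
\gamma(s)=s^2+\frac{(1+c_0^2)^2}{s^2+c_0^2}-2-c_0^2,\qquad c_0>0 .
\end{equation}

\subsection{Random sampling and the limit functional}
Pairs are drawn with a density $\rho^\eps$ relative to $\mu$, subject to the following conditions.
\begin{enumerate}[label=(D\arabic*)]
\item $\rho^\eps$ is a probability density that vanishes outside $\Omega_\eps$.
\item $0<c_\rho\le\rho^\eps\le C_\rho$ on $\Omega_\eps$, with constants independent of $\eps$.
\item $\rho^\eps\to\rho$ almost everywhere on $\Omega$ as $\eps\to0$.
\end{enumerate}
For $a=0$ these are the conditions of \cite{BRRW24}, written in normal coordinates. The case $a>0$ is sampling on an annulus, as in \cite[Remark 1]{BRRW24}. The expected loss and the limit energy are
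\[
\cE^\eps[\phi]=\int_\Omega\ell_\eps[\phi]\,\rho^\eps\dd\mu,\qquad
\cE[\phi]=\int_\Omega\ell_0[\phi]\,\rho\dd\mu,
\]
where $\cE[\phi]=\infty$ if $\phi\notin H^2(M,\R^l)$.

Let $\eps_n\to0$. For each $n$, draw $\xi_j=(x_j,v_j)$, $j=1,\dots,n$, independently with density $\rho^{\eps_n}$. The samples for different $n$ live on one probability space and may depend on each other in any way. The \emph{discrete sampling loss} is
\[
E_n[\phi]=\frac1n\sum_{j=1}^n\ell_{\eps_n}[\phi](\xi_j).
\]
It evaluates $\phi$ at $3n$ \emph{sample points}, which form the triples $\pi\Phi_t\xi_j$, $t\in\{0,\eps_n/2,\eps_n\}$. By \eqref{eq:liouville} and (D2), each sample point has a density at most $C_*$ relative to $V_g$, where $C_*$ depends only on $C_\rho$ and $m$. In particular, the sample points are almost surely distinct. Moreover, $\PP[\min_j|v_j|<n^{-3}]\le Cn^{-2}$. By the Borel--Cantelli lemma, almost surely
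\begin{equation}\label{eq:short}
\min_{j\le n}|v_j|\ge n^{-3}\qquad\text{for all large }n .
\end{equation}

\section{Analysis of the discrete sampling loss functional}\label{sec:analysis}
We say that functionals $F_k$ on classes $\cF_k$ of encoders \emph{converge variationally} to $\cE$ if the following properties hold along every subsequence.
\begin{description}
\item[compactness:] If $\phi_k\in\cF_k$ and $\sup_kF_k[\phi_k]<\infty$, then there are $b_k\in\R^l$ such that a subsequence of $\phi_k-b_k$ converges in measure.
\item[$\liminf$:] If $\phi_k\in\cF_k$, $b_k\in\R^l$ and $\phi_k-b_k\to\phi$ in measure, then $\liminf_kF_k[\phi_k]\ge\cE[\phi]$.
\item[$\limsup$:] Each $\phi\in H^2(M,\R^l)$ is the $L^2$-limit of maps $\phi_k\in\cF_k$ with $\limsup_kF_k[\phi_k]\le\cE[\phi]$.
\end{description}
This is $\Gamma$-convergence in measure together with equicoercivity modulo translations. A property of a random sequence holds \emph{in probability} if every subsequence has a further subsequence along which it holds almost surely.

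\subsection{Preliminaries on function spaces}\label{sec:prelim}
Since $M$ is a Lipschitz domain, the restrictions $C^\infty(\overline M,\R^l)$ of smooth maps on $M_0$ are dense in $H^2(M,\R^l)$. The growth condition on $\gamma$ makes $\cE$ continuous on $H^2$.

\begin{lemma}\label{lem:consistency}
Let $i\in\{1,2\}$.
\begin{enumerate}[label=(\roman*)]
\item If $f\in H^2(M,\R^l)$, then $\|\partial^i_\eps f\|_{L^2(\Omega)}\le\|\partial_0^if\|_{L^2(\Omega)}$.
\item If $f\in C^\infty(\overline M,\R^l)$, then $|\partial^i_\eps f-\partial^i_0f|\le C_f\eps$ on $\Omega_\eps$.
\item If $f_k\to f$ in $H^2$ and $\eps_k\to0$, then $\cE^{\eps_k}[f_k]\to\cE[f]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For smooth $f$, Taylor's formula along geodesics gives, on $\Omega_\eps$,
\begin{equation}\label{eq:peano}
\partial^1_\eps f=\int_0^1(\partial^1_0f)\circ\Phi_{\eps s}\dd s,\qquad
\partial^2_\eps f=\int_0^14\min\{s,1-s\}\,(\partial^2_0f)\circ\Phi_{\eps s}\dd s .
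\end{equation}
Both weights have integral one, which gives (ii). Jensen's inequality and \eqref{eq:liouville} give (i) for smooth $f$, and the general case follows by density and Fatou's lemma. In (iii), parts (i) and (ii) and density show that $\partial^i_{\eps_k}f_k\to\partial^i_0f$ in $L^2(\Omega)$. The integrands $\ell_{\eps_k}[f_k]\rho^{\eps_k}$ are therefore uniformly integrable and converge in measure to $\ell_0[f]\rho$.
\end{proof}

Conversely, Taylor's formula along the flow forces $H^2$-regularity, with no integrability assumed beforehand.

\begin{lemma}\label{lem:identify}
Let $\phi\colon M\to\R$ be Borel, $u=\phi\circ\pi$ and $p,q\in L^2(\Omega)$. Suppose that for each $\tau\in(0,r_0)$
\begin{equation}\label{eq:taylor}
u\circ\Phi_\tau-u=\tau p+\int_0^\tau(\tau-s)\,q\circ\Phi_s\dd s\qquad\text{a.e.\ on }\Omega_\tau .
\end{equation}
Then $\phi\in H^2(M)$, $p=|v|\,\partial^1_0\phi$ and $q=|v|^2\partial^2_0\phi$.
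\end{lemma}
\begin{proof}
The right-hand side of \eqref{eq:taylor} lies in $L^2(\Omega_\tau)$. Given $z\in M$, take $\tau$ with $3\tau<\dist(z,M_0\setminus M)$. By Fubini's theorem there is $x$ with $a\tau<d(x,z)<\tau$ such that $v\mapsto\phi(\exp_x\tau v)$ is square integrable over $\{a<|v|<1\}$. So $\phi$ is square integrable near $z$, and $\phi\in L^2_{\rm loc}(M)$.

Let $X$ be the generator of $\Phi_t$ and let $\zeta\in C_c^\infty(\Omega)$. For small $\tau$, testing \eqref{eq:taylor} with $\zeta$ gives
\[
\int u\,(\zeta\circ\Phi_{-\tau}-\zeta)\dd\mu=\tau\int p\zeta\dd\mu+\frac{\tau^2}2\int q\zeta\dd\mu+o(\tau^2).
\]
Insert $\zeta\circ\Phi_{-\tau}-\zeta=-\tau X\zeta+\frac{\tau^2}2X^2\zeta+O(\tau^3)$ and compare coefficients. As $X$ is divergence free, we get $Xu=p$ and $X^2u=q$ as distributions. In a chart $X=v^i\partial_{x^i}-\Gamma^k_{ij}v^iv^j\partial_{v^k}$, so
\[
p=v^i\,\partial_{x^i}\phi,\qquad q=v^iv^j\,(\partial_{x^i}\partial_{x^j}\phi-\Gamma_{ij}^k\partial_{x^k}\phi).
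\]
On an open product set $U\times V\subset\Omega$, the monomials $v^i$ and $v^iv^j$, $i\le j$, are linearly independent. They thus have a dual system in $C_c^\infty(V)$. Testing with it shows that the distributional gradient and Hessian of $\phi$ lie in $L^2_{\rm loc}$, and the formulas for $p$ and $q$ follow.

Finally, the $L^2$-norm over $\{a<|v|<1\}$ is a norm on linear forms and on quadratic forms. In an orthonormal frame it does not depend on $x$. Hence $\Grad\phi$ and $\Hess\phi$ lie in $L^2(M)$. Poincar\'e's inequality, applied to truncations of $\phi$, gives $\phi\in L^2(M)$.
\end{proof}

We also use the following fact. If $f_k\to f$ in measure on $\Omega$ and $t_k\to\tau$ with $0\le t_k\le\tau$, then
\begin{equation}\label{eq:shift}
f_k\circ\Phi_{t_k}\to f\circ\Phi_\tau\qquad\text{in measure on }\Omega_\tau .
\end{equation}
This is clear if all $f_k$ equal one continuous function. The general case follows by \eqref{eq:liouville} and approximation in measure.

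\subsection{Compactness and lower bound for truncated energies}\label{sec:trunc}
A finite sample cannot control an encoder on every pair. The next proposition says how many pairs may be ignored. Its hypothesis \eqref{eq:bad} holds for arbitrary maps if $\mu(B_k)=o(\eps_k)$.

\begin{proposition}\label{prop:key}
Let $\eps_k\to0$, let $\phi_k$ be encoders, and let $\Omega_{\eps_k}=G_k\cup B_k$ be Borel partitions. Assume that $\chi_{G_k}\partial^1_{\eps_k}\phi_k$ and $\chi_{G_k}\partial^2_{\eps_k}\phi_k$ are bounded in $L^2(\Omega)$ and that
\begin{equation}\label{eq:bad}
\int_{B_k}\min\{\eps_k^{-1},\,1+|\partial^2_{\eps_k}\phi_k|\}\dd\mu\to0 .
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $\phi_k\to\phi$ in measure, then $\phi\in H^2(M,\R^l)$, $\partial^1_{\eps_k}\phi_k\to\partial^1_0\phi$ in measure, and $\chi_{G_k}\partial^2_{\eps_k}\phi_k\rightharpoonup\partial^2_0\phi$ in $L^2(\Omega)$.
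\item There are $b_k\in\R^l$ such that a subsequence of $\phi_k-b_k$ converges in measure.
\end{enumerate}
\end{proposition}
\begin{proof}
We argue componentwise, so let $l=1$. By \eqref{eq:bad}, $\mu(B_k)\to0$ and hence $\mu(\Omega\setminus G_k)\to0$. Put
\[
u_k=\phi_k\circ\pi,\qquad p_k=|v|\,\chi_{G_k}\partial^1_{\eps_k}\phi_k,\qquad q_k=|v|^2\chi_{G_k}\partial^2_{\eps_k}\phi_k,
\]
and define $p_k'$, $q_k'$ in the same way with $B_k$ in place of $G_k$.

\emph{Step 1: a discrete Taylor formula.} Fix $\tau\in(0,r_0)$. Let $h=\eps_k/2$, $J=\lfloor\tau/h\rfloor$ and $t_k=Jh$, with $k$ so large that $J\ge2$. Any real numbers $f_0,\dots,f_J$, with second differences $\Delta_j=f_{j+2}-2f_{j+1}+f_j$, satisfy
\[
f_J-f_0=J\,\frac{f_2-f_0}2-\frac J2\Delta_0+\sum_{j=0}^{J-2}(J-1-j)\Delta_j .
\]
Apply this to $f_j=u_k(\Phi_{jh}\xi)$ for $\xi\in\Omega_\tau$, noting that $\Phi_{jh}\xi\in\Omega_{\eps_k}$ for $j\le J-2$. With
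\[
R_kq=-\frac{Jh^2}2\,q+h^2\sum_{j=0}^{J-2}(J-1-j)\,q\circ\Phi_{jh}
\]
we obtain, on $\Omega_\tau$,
\begin{equation}\label{eq:discrete}
u_k\circ\Phi_{t_k}-u_k=t_kp_k+R_kq_k+e_k,\qquad e_k=t_kp_k'+R_kq_k' .
\end{equation}
By \eqref{eq:liouville}, the operator $R_k\colon L^2(\Omega)\to L^2(\Omega_\tau)$ has norm at most $J^2h^2/2\le\tau^2/2$.

The error $e_k$ tends to zero in measure. Indeed, $Jh\le1$ gives $|e_k|\le\sum_{j=0}^{J-2}h|q_k'|\circ\Phi_{jh}$ outside $B_k$. Since $\min\{1,\cdot\}$ is subadditive, \eqref{eq:liouville} and \eqref{eq:bad} yield
\[
\int_{\Omega_\tau}\min\{1,|e_k|\}\dd\mu\le\mu(B_k)+J\int_{B_k}\min\{1,h|q_k'|\}\dd\mu
\le\mu(B_k)+\int_{B_k}\min\{2\eps_k^{-1},|q_k'|\}\dd\mu\to0 .
\]

\emph{Step 2: proof of (i).} The claimed limits are determined by $\phi$, so we may pass to a subsequence with $p_k\rightharpoonup p$ and $q_k\rightharpoonup q$ in $L^2(\Omega)$. Write $Rq=\int_0^\tau(\tau-s)\,q\circ\Phi_s\dd s$. For $\zeta\in C_c(\Omega_\tau)$, the adjoint $R_k^*\zeta$ is, up to $O(h)$, a Riemann sum for $R^*\zeta=\int_0^\tau(\tau-s)\,\zeta\circ\Phi_{-s}\dd s$, and it converges uniformly. Hence $R_kq_k\rightharpoonup Rq$ in $L^2(\Omega_\tau)$.

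By \eqref{eq:shift} and Step 1, $t_kp_k+R_kq_k$ converges in measure to $u\circ\Phi_\tau-u$, where $u=\phi\circ\pi$. Being bounded in $L^2(\Omega_\tau)$, it converges in $L^1(\Omega_\tau)$, and the limit equals the weak limit $\tau p+Rq$. This is \eqref{eq:taylor} for every $\tau$. Lemma~\ref{lem:identify} gives $\phi\in H^2$ and identifies $p$ and $q$. In particular, the bounded sequence $\chi_{G_k}\partial^2_{\eps_k}\phi_k$ has $\partial_0^2\phi$ as its only weak cluster point.

The $L^1$-convergence just proved also gives
\[
\tau\limsup_k\|p_k-p\|_{L^1(\Omega_\tau)}\le\limsup_k\|R_kq_k-Rq\|_{L^1(\Omega_\tau)}\le C\tau^2
\]
with $C$ independent of $\tau$. Therefore $\limsup_k\|p_k-p\|_{L^1(\Omega)}\le C\tau+C\mu(\Omega\setminus\Omega_\tau)^{1/2}$. Letting $\tau\to0$ shows that $p_k\to p$ in $L^1(\Omega)$, and so $\partial^1_{\eps_k}\phi_k\to\partial^1_0\phi$ in measure.

\emph{Step 3: proof of (ii).} After subtracting constants, $0$ is a median of each $\phi_k$. Let $\theta_k=\tanh\phi_k$. As $\tanh$ is bounded and $1$-Lipschitz, Step 1 gives
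\begin{equation}\label{eq:translate}
\limsup_k\int_{\Omega_\tau}|\theta_k(\exp_xt_kv)-\theta_k(x)|\dd\mu\le C\tau .
\end{equation}
Choose $0\le\omega\in C_c^\infty((a,1))$ with $\int_{\R^m}\omega(|v|)\dd v=1$. For a compact set $Q\subset M$, $\tau<\dist(Q,M_0\setminus M)$ and $x\in Q$, put
\[
\theta_k^\tau(x)=\int_{T_xM}\theta_k(\exp_xt_kv)\,\omega(|v|)\dd v=\int_M\theta_k(y)\,\kappa(t_k,x,y)\dd V_g(y).
\]
The kernel $\kappa$ comes from the substitution $y=\exp_x(tv)$ and is continuous on the compact set $[\tau/2,\tau]\times Q\times\overline M$. For fixed $\tau$, the functions $\theta_k^\tau$ are thus bounded and equicontinuous on $Q$. By \eqref{eq:translate}, $\limsup_k\|\theta_k^\tau-\theta_k\|_{L^1(Q)}\le C\tau$. It follows that $(\theta_k)$ is totally bounded in $L^1(Q)$. A diagonal subsequence converges almost everywhere on $M$ to some $\theta\colon M\to[-1,1]$.

It remains to show that $|\theta|<1$ almost everywhere. Let $A=\{\theta=1\}$ and fix $\tau\in(0,r_0)$. Along a further subsequence, $e_k\to0$ and $\theta_k(\exp_xt_kv)\to\theta(\exp_x\tau v)$ almost everywhere on $\Omega_\tau$. By \eqref{eq:discrete} and Fatou's lemma, $\liminf_k|u_k\circ\Phi_{t_k}-u_k|<\infty$ almost everywhere. But this difference tends to infinity for almost every $(x,v)$ such that exactly one of $x$ and $\exp_x\tau v$ lies in $A$. Hence $\chi_A$ satisfies \eqref{eq:taylor} with $p=q=0$. By Lemma~\ref{lem:identify} its gradient vanishes, so it is constant, as $M$ is connected. The choice of the medians gives $V_g(A)\le\liminf_kV_g(\{\phi_k>0\})\le V_g(M)/2$. So $A$ is a null set, and by symmetry so is $\{\theta=-1\}$.
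\end{proof}

For $T\in(0,\infty]$ and a class $\cF$ of encoders define
\[
\cE^{\eps,T}[\phi]=\int_\Omega\min\{\ell_\eps[\phi],T\}\,\rho^\eps\dd\mu,\qquad
K(\cF,\eps)=\min\Big\{\frac1\eps,\ 1+\sup_{\phi\in\cF}\sup_{\Omega_\eps}|\partial^2_\eps\phi|\Big\}.
\]
Thus $1\le K(\cF,\eps)\le1/\eps$ for every class.

\begin{proposition}\label{prop:trunc}
Let $\eps_k\to0$ and $T_k/K(\cF_k,\eps_k)\to\infty$. Then the functionals $\cE^{\eps_k,T_k}$ on $\cF_k$ have the compactness and the $\liminf$ property. If moreover $\phi_k\in\cF_k$, $\phi_k-b_k\to\phi$ in measure and $\limsup_k\cE^{\eps_k,T_k}[\phi_k]\le\cE[\phi]<\infty$, then $\partial^i_{\eps_k}\phi_k\to\partial^i_0\phi$ in measure for $i=1,2$.
\end{proposition}
\begin{proof}
We may assume $\cE^{\eps_k,T_k}[\phi_k]\le C$. Let $B_k=\{\xi\in\Omega_{\eps_k}:\ell_{\eps_k}[\phi_k](\xi)>T_k\}$ and $G_k=\Omega_{\eps_k}\setminus B_k$. By (D2), $\mu(B_k)\le C/(c_\rho T_k)$. The integral in \eqref{eq:bad} is at most $K(\cF_k,\eps_k)\mu(B_k)$ and so tends to zero. Furthermore,
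\begin{equation}\label{eq:good}
\cE^{\eps_k,T_k}[\phi_k]\ge\int_{G_k}\gamma(|\partial^1_{\eps_k}\phi_k|)\,\rho^{\eps_k}\dd\mu+\lambda\big\|\sqrt{\rho^{\eps_k}}\,\chi_{G_k}\partial^2_{\eps_k}\phi_k\big\|_{L^2(\Omega)}^2 .
\end{equation}
This gives the $L^2$-bounds required in Proposition~\ref{prop:key}, whose part (ii) is the compactness property.

Let $\phi_k-b_k\to\phi$ in measure. By part (i), (D2) and (D3), the first integrand in \eqref{eq:good} converges in measure to $\gamma(|\partial^1_0\phi|)\rho$, and the function inside the norm converges weakly to $\sqrt\rho\,\partial^2_0\phi$. Fatou's lemma and weak lower semicontinuity give the $\liminf$ property. Under the last hypothesis, both terms in \eqref{eq:good} must converge to their lower bounds. The weak convergence is then strong, and the final claim follows because $\rho\ge c_\rho$.
\end{proof}

The case $T_k=\infty$ already removes the regularity hypothesis from \cite[Theorem 2]{BRRW24}. Let $\dot H^2$ denote the maps in $H^2(M,\R^l)$ with mean zero.

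\begin{corollary}\label{cor:mosco}
On the class of all encoders, $\cE^\eps$ converges variationally to $\cE$ as $\eps\to0$. In particular, $\cE$ has a minimizer. Further, let $\cF^\eps\subset\dot H^2$ be any classes such that each element of $\dot H^2$ is an $H^2$-limit of maps $\phi^\eps\in\cF^\eps$. Then $\cE^\eps$, set to $\infty$ outside $\cF^\eps$, Mosco-converges to $\cE$ in $\dot H^2$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:trunc} with Lemma~\ref{lem:consistency}(iii). For Mosco-convergence, note that weak convergence in $H^2$ implies convergence in measure by Rellich's theorem.
\end{proof}

Connectedness of $M$ is needed only for compactness. The corollary includes annulus sampling, for which equicoercivity was left in doubt in \cite[Section 3.2]{BRRW24}.

\subsection{The joint limit of dense sampling and vanishing radius}\label{sec:limit}
We measure the size of classes $\cF_n$ by the logarithm of the growth function of \cite{VC}, taken for the superlevel sets of the loss:
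\begin{equation}\label{eq:entropy}
\cH_n=\log\ \sup_{t\ge0}\ \sup_{\zeta_1,\dots,\zeta_{2n}\in\Omega_{\eps_n}}\#\Big\{\big(\chi_{\{\ell_{\eps_n}[\phi]>t\}}(\zeta_j)\big)_{j=1}^{2n}:\phi\in\cF_n\Big\}.
\end{equation}
We call $\cH_n$ the \emph{entropy} of $\cF_n$. For a finite class it is at most $\log\#\cF_n$. We abbreviate $K_n=K(\cF_n,\eps_n)\le1/\eps_n$ and impose two conditions.
\begin{enumerate}[label=(F\arabic*)]
\item (separability) $\cF_n$ has a countable subset such that each element of $\cF_n$ is the pointwise limit of a sequence from this subset.
\item (density) There is a countable set $\cD\subset C^\infty(\overline M,\R^l)$, dense in $H^2$, such that for each $\psi\in\cD$ there are $\psi_n\in\cF_n$ with
\[
\text{(a)}\quad\|\psi_n-\psi\|_{H^2}\to0\qquad\text{or}\qquad\text{(b)}\quad\sup_M|\psi_n-\psi|=o(\eps_n^2n^{-6}).
\]
\end{enumerate}
Condition (F1) only serves to ensure measurability. Alternative (a) is the density condition of \cite{BRRW24}, up to adding constants. Alternative (b) is meant for encoders that do not belong to $H^2$. We can now state the main result.

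\begin{theorem}[Joint limit]\label{thm:main}
Let $\eps_n\to0$ and let (F1)--(F2) hold.
\begin{enumerate}[label=(\roman*)]
\item If $K_n(1+\cH_n)/n\to0$, and in particular if $n\eps_n/(1+\cH_n)\to\infty$, then the functionals $E_n$ on $\cF_n$ converge variationally to $\cE$ in probability.
\item If $K_n(\cH_n+\log n)/n\to0$ and (b) holds for all $\psi\in\cD$, then they converge variationally to $\cE$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
Regularity is not needed, but it lowers the sample size when present. By \eqref{eq:peano}, the hypothesis of \cite[Theorem 2]{BRRW24} gives $K_n=o(1/\eps_n)$. For uniformly bounded Hessians, the condition in (i) becomes the classical $\cH_n/n\to0$.
\end{remark}

The link between $E_n$ and the truncated energies is the following one-sided bound. Its proof is the offset symmetrization argument, cf.\ \cite{VC,LRS}.

\begin{lemma}\label{lem:vc}
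Let (F1) hold, $\eta\in(0,1)$ and $T,s\in(0,\infty)$. With probability at least $1-e^{-s}$,
\[
(1-\eta)\,\cE^{\eps_n,T}[\phi]\le(1+\eta)\,E_n[\phi]+\frac{T(\cH_n+s)}{2\eta n}\qquad\text{for all }\phi\in\cF_n .
\]
\end{lemma}
\begin{proof}
Both functionals are continuous under pointwise convergence of $\phi$, so we may assume that $\cF_n$ is countable. Let $\xi_1',\dots,\xi_n'$ be an independent copy of the sample. For $t\ge0$ and $\phi\in\cF_n$, let $\chi_j$ and $\chi_j'$ be the values of the indicator of $\{\ell_{\eps_n}[\phi]>t\}$ at $\xi_j$ and $\xi_j'$. Put
\[
Y_t=\sup_{\phi\in\cF_n}\sum_{j=1}^n\big((1-\eta)\,\EE\chi_j'-(1+\eta)\chi_j\big).
\]
Apply Jensen's inequality, and then exchange $\xi_j$ and $\xi_j'$ according to independent uniform signs $\sigma_j$. This gives
\[
\EE e^{2\eta Y_t}\le\EE\sup_{\phi\in\cF_n}\prod_{j=1}^n\exp\big(2\eta\sigma_j(\chi_j'-\chi_j)-2\eta^2(\chi_j'+\chi_j)\big).
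\]
Given both samples, the supremum runs over at most $e^{\cH_n}$ patterns, and we bound it by the sum over them. For a fixed pattern, the mean of the $j$-th factor over $\sigma_j$ is at most
\[
\exp\big(2\eta^2(\chi_j'-\chi_j)^2-2\eta^2(\chi_j'+\chi_j)\big)\le1,
\]
since $\cosh y\le e^{y^2/2}$. Thus $\EE e^{2\eta Y_t}\le e^{\cH_n}$. By Jensen's inequality, the average $Y=\frac1T\int_0^TY_t\dd t$ obeys the same bound. Hence $2\eta Y\le\cH_n+s$ with probability at least $1-e^{-s}$. The identity $\min\{\ell,T\}=\int_0^T\chi_{\{\ell>t\}}\dd t$ gives $(1-\eta)\cE^{\eps_n,T}[\phi]-(1+\eta)E_n[\phi]\le TY/n$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Proof of the compactness and $\liminf$ properties.} In case (i) put
\[
\eta_n=\big(K_n(1+\cH_n)/n\big)^{1/4},\qquad s_n=1/\eta_n,
\]
and in case (ii) put
\[
\eta_n=\big(K_n(\cH_n+\log n)/n\big)^{1/4},\qquad s_n=2\log n .
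\]
In both cases $\eta_n\to0$. Let $T_n=K_n/\eta_n$. For large $n$, Lemma~\ref{lem:vc} shows that, with probability at least $1-e^{-s_n}$,
\begin{equation}\label{eq:event}
(1-\eta_n)\,\cE^{\eps_n,T_n}[\phi]\le(1+\eta_n)\,E_n[\phi]+\eta_n\qquad\text{for all }\phi\in\cF_n .
\end{equation}
The failure probabilities are summable in case (ii). In case (i) they are summable along a suitable subsequence of any given subsequence. Along the respective sequence, \eqref{eq:event} almost surely holds for all large $n$. Since $T_n/K_n\to\infty$, both properties follow from Proposition~\ref{prop:trunc}.

\emph{Proof of the $\limsup$ property.} Let $\psi\in\cD$. The functions $\ell_{\eps_n}[\psi]$ are uniformly bounded. Hoeffding's inequality, the Borel--Cantelli lemma and Lemma~\ref{lem:consistency}(iii) give $E_n[\psi]\to\cE[\psi]$ almost surely. With $\psi_n$ from (F2), let
\[
\varrho_n=\frac1n\sum_{j=1}^n\sum_{i=1}^2|\partial^i_{\eps_n}(\psi_n-\psi)(\xi_j)|^2 .
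\]
The difference quotients of $\psi$ are bounded, and $\gamma$ is continuous with quadratic growth. So for each $\delta>0$ there is a constant $C_{\delta,\psi}$ with
\[
|E_n[\psi_n]-E_n[\psi]|\le\delta+C_{\delta,\psi}\,\varrho_n .
\]
Under (a), $\EE\varrho_n\to0$ by Lemma~\ref{lem:consistency}(i). Under (b), $\varrho_n\to0$ almost surely by \eqref{eq:short}. Since $\cD$ is countable, almost surely $E_n[\psi_n]\to\cE[\psi]$ for all $\psi\in\cD$; in case (i) this holds after passing to a diagonal subsequence. Also $\psi_n\to\psi$ in $L^2$. As $\cD$ is dense and $\cE$ is continuous in $H^2$, a diagonal argument yields a recovery sequence for every $\phi\in H^2(M,\R^l)$.
\end{proof}

\begin{corollary}\label{cor:min}
The following holds in probability in case (i) of Theorem~\ref{thm:main}, and almost surely in case (ii). We have $\inf_{\cF_n}E_n\to\min\cE$. If $\phi_n\in\cF_n$ and $E_n[\phi_n]-\inf_{\cF_n}E_n\to0$, then there are $b_n\in\R^l$ and a minimizer $\phi$ of $\cE$ such that, along a subsequence,
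\[
\phi_n-b_n\to\phi,\qquad\partial^1_{\eps_n}\phi_n\to\partial^1_0\phi,\qquad\partial^2_{\eps_n}\phi_n\to\partial^2_0\phi\qquad\text{in measure.}
\]
\end{corollary}
\begin{proof}
The $\limsup$ property gives $\limsup_nE_n[\phi_n]\le\min\cE$. By compactness, each subsequence has a further one along which $\phi_n-b_n$ converges in measure to some $\phi$, and $\cE[\phi]\le\liminf_nE_n[\phi_n]$ along it. So $\phi$ is a minimizer and the values converge. The difference quotients converge by \eqref{eq:event} and the last part of Proposition~\ref{prop:trunc}.
\end{proof}

Compactness in $L^1$ cannot be expected in this generality, because $E_n$ does not change when a tall spike is added between the sample points.

\subsection{Optimality of the sample size}\label{sec:sharp}
We say that $E_n$ \emph{collapses} on $\cF_n$ if every encoder is the limit in measure of maps $\phi_n\in\cF_n$ with $E_n[\phi_n]\to0$. In other words, the $\Gamma$-limit is identically zero.

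\begin{theorem}[Optimality]\label{thm:sharp}
Let $\eps_n\to0$ and $\Lambda_n\to\infty$. Call a sequence of classes admissible if it satisfies (F1)--(F2) and $\cH_n\le\Lambda_n$ for large $n$.
\begin{enumerate}[label=(\roman*)]
\item Let $m\ge2$. Then $E_n$ converges variationally to $\cE$ in probability on all admissible sequences if and only if $n\eps_n/\Lambda_n\to\infty$. If $l\ge m$ and $\min\cE>0$, the same equivalence holds for the convergence $\inf_{\cF_n}E_n\to\min\cE$ in probability.
\item If $l\ge m$ and $n\eps_n/\Lambda_n\to0$, then $E_n$ collapses in probability on some admissible sequence.
\end{enumerate}
\end{theorem}

The counterexamples are built from maps with jumps. A \emph{torn map} is given by a Borel partition $A_1,\dots,A_I$ of $M$ and maps $\psi_i\in C^\infty(\overline M,\R^l)$, through $\phi=\sum_i\chi_{A_i}\psi_i$. Its \emph{seam} $Z_\eps$ is the set of points of $M$ whose open geodesic ball of radius $\eps$ meets at least two of the $A_i$. We require that $V_g(Z_\eps)\le\sigma\eps$ for some $\sigma>0$ and all small $\eps$. Let $i(x)$ be the index of the piece containing $x$. The energy of $\phi$ with the jumps ignored is
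\[
\widehat\cE[\phi]=\int_\Omega\ell_0[\psi_{i(x)}](x,v)\,\rho\dd\mu .
\]
To a sample point $z$ in the $j$-th triple we assign the target value $y(z)=\psi_{i(x_j)}(z)$, so that each triple sees a single smooth map. Note that $y(z)=\phi(z)$ if $z\notin Z_{\eps_n}$. An encoder $\phi_n$ \emph{conceals the seam} of $\phi$ if
\[
|\phi_n(z)-y(z)|\le\delta_n:=\eps_n^3n^{-6}\qquad\text{at all sample points }z .
\]

\begin{lemma}\label{lem:torn}
\begin{enumerate}[label=(\roman*)]
\item Let $\phi$ be a torn map. Almost surely, $E_n[\phi_n]\to\widehat\cE[\phi]$ along every sequence of encoders $\phi_n$ that conceal its seam.
\item Let $l\ge m$. There is a countable family $\cT$ of torn maps such that every encoder is the limit in measure of members of $\cT$ with $\widehat\cE\to0$. For each member, the $\psi_i$ are polynomials on $\R^N$, and $A_i=M\cap Q_i$ for the half-open boxes $Q_i$ of a finite grid of coordinate hyperplanes. The Euclidean distance $D$ to these hyperplanes satisfies
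\begin{equation}\label{eq:slab}
Z_\eps\subset\{D<C_E\eps\},\qquad V_g(M\cap\{D<C_E\eps\})=O(\eps).
\end{equation}
\item Suppose that for each $\phi\in\cT$, with probability tending to one, $\cF_n$ contains an encoder that conceals the seam of $\phi$ and differs from $\phi$ by at most $\delta_n$ on $M\cap\{D\ge C_E\eps_n\}$. Then $E_n$ collapses on $\cF_n$ in probability.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The variables $\ell_{\eps_n}[\psi_{i(x_j)}](\xi_j)$, $j\le n$, are independent and uniformly bounded. Their mean tends to $\widehat\cE[\phi]$ by Lemma~\ref{lem:consistency}(ii) and dominated convergence. By Hoeffding's inequality, their average tends to $\widehat\cE[\phi]$ almost surely. By \eqref{eq:short}, replacing $\psi_{i(x_j)}$ with $\phi_n$ changes each sampled difference quotient by at most $16\eps_n$. This does not affect the limit, since $\gamma$ is uniformly continuous on bounded sets.

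(ii) Some countable set of continuous maps $f\colon\overline M\to\R^l$ is dense in measure. It thus suffices to find, for each such $f$ and each rational $\delta>0$, a torn map of the stated form with $|\phi-f|\le\delta$ and $\widehat\cE[\phi]\le\delta$.

For $z\in\overline M$, take a smooth map that near $z$ equals $f(z)$ plus normal coordinates centered at $z$, with values in $\R^m\subset\R^l$. At $z$ its differential is isometric and its Hessian vanishes, so $\ell_0$ vanishes over $z$. Approximating this map in $C^2(\overline M)$ gives a polynomial $\psi_z$ and a neighborhood $U_z$ of $z$ in $\overline M$ over which $|\psi_z-f|<\delta$ and $\ell_0[\psi_z]<\delta$. Cover $\overline M$ by a grid so fine that each $\overline M\cap Q_i$ lies in some $U_z$, and use that $\psi_z$ on $A_i$. Then $\widehat\cE[\phi]\le\delta$, because $\int\rho\dd\mu=1$.

We place each hyperplane $\{x^k=t\}$ at a point of differentiability of the monotone function $t\mapsto V_g(M\cap\{x^k\le t\})$. This gives the volume bound in \eqref{eq:slab}. The inclusion holds because a segment joining two different boxes meets a hyperplane.

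(iii) Every subsequence has a further one along which the failure probabilities are summable for each $\phi\in\cT$. Along it, by (i) and \eqref{eq:slab}, almost surely each $\phi\in\cT$ is the limit in measure of maps $\phi_n\in\cF_n$ with $E_n[\phi_n]\to\widehat\cE[\phi]$. Part (ii) and a diagonal argument finish the proof.
\end{proof}

The next lemma shows that concealing a seam costs only a bounded amount of entropy per sample point in the seam, although the class is fixed before the sample is drawn.

\begin{lemma}\label{lem:color}
Let $\phi$ be a torn map, and let $k_n\to\infty$ be integers with $k_n\ge2C_*\sigma n\eps_n$ for large $n$. There are deterministic finite sets $\cG_n$ of encoders, all equal to $\phi$ outside $Z_{\eps_n}$, with
\[
\log\#\cG_n\le(1+3\log I)\,k_n,
\]
such that, with probability tending to one, some element of $\cG_n$ conceals the seam of $\phi$.
\end{lemma}
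\begin{proof}
For each of the three positions in a triple, the number of sample points in $Z_{\eps_n}$ is binomial with mean at most $k_n/2$. By Chebyshev's inequality, $Z_{\eps_n}$ contains at most $3k_n$ sample points with probability at least $1-6/k_n$. The sample points are almost surely distinct. Hence there is a deterministic finite Borel partition of $Z_{\eps_n}$ into cells so small that, with probability at least $1-1/n$, no cell contains two sample points. Call a sample good if both events occur.

A coloring of the cells by $1,\dots,I$ defines an encoder, equal to $\psi_i$ on cells of color $i$ and to $\phi$ outside $Z_{\eps_n}$. For a good sample, concealment is ensured by prescribing the colors of at most $3k_n$ cells. So a uniformly random coloring succeeds with probability at least $I^{-3k_n}$. Draw $k_nI^{3k_n}$ such colorings, independently of each other and of the sample. For a good sample, they all fail with probability at most $e^{-k_n}$. By Fubini's theorem, some fixed outcome $\cG_n$ of these colorings fails with probability at most $6/k_n+1/n+e^{-k_n}$ over the sample.
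\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Enumerate a countable set of smooth maps that is dense in $H^2$, and let $\cD_n$ consist of its first $\lceil\Lambda_n\rceil$ elements. Any classes $\cF_n=\cD_n\cup\cG_n$ with $\#\cG_n\le e^{\Lambda_n/2}$ are admissible.

(i) Sufficiency follows from Theorem~\ref{thm:main} and Corollary~\ref{cor:min}. For necessity, suppose that $n\eps_n\le C_1\Lambda_n$ along a subsequence. We work along it and put $\cG_n=\emptyset$ for the other $n$. Consider a torn map with two pieces, a geodesic ball $A_1$ of small radius $r$ around some $x_0\in M$ and $A_2=M\setminus A_1$. One can take $\sigma=Cr^{m-1}$. Since $m\ge2$, Lemma~\ref{lem:color} applies with $k_n=\lfloor\Lambda_n/8\rfloor$ once $r$ is small enough, and it gives $\#\cG_n\le e^{\Lambda_n/2}$. By Lemma~\ref{lem:torn}(i), along a further subsequence there are almost surely $\phi_n\in\cF_n$ with
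\[
\phi_n\to\phi\ \text{ in measure},\qquad E_n[\phi_n]\to\widehat\cE[\phi].
\]
If $\psi_1$ and $\psi_2$ are different constants, then $\widehat\cE[\phi]=\gamma(0)$ and $\cE[\phi]=\infty$. So the $\liminf$ property fails.

Now let $l\ge m$, and let $\phi^*$ be a minimizer with $\cE[\phi^*]>0$. Choose $x_0$ as a Lebesgue point at which the energy density $x\mapsto\int\ell_0[\phi^*]\rho\dd v$ is positive. For small $r$, the energy of $\phi^*$ over $A_1$ is then at least $cr^m$ with $c>0$. Let $\psi_1$ agree near $x_0$ with normal coordinates centered there. Its energy over $A_1$ is $o(r^m)$. Fix $r$ small, and then take a smooth $\psi_2$ close enough to $\phi^*$ in $H^2$. This gives $\widehat\cE[\phi]<\min\cE$, so the infima do not converge to $\min\cE$ in probability.

(ii) Let $k_n=\lceil\sqrt{\Lambda_n(1+n\eps_n)}\rceil$. Then $k_n/(1+n\eps_n)\to\infty$ and $k_n/\Lambda_n\to0$. For each $\phi\in\cT$, Lemma~\ref{lem:color} therefore provides sets of cardinality $e^{o(\Lambda_n)}$. Let $\cG_n$ be their union over the first $\nu_n$ members of $\cT$, where $\nu_n\to\infty$ so slowly that $\#\cG_n\le e^{\Lambda_n/2}$. Now apply Lemma~\ref{lem:torn}(iii).
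\end{proof}

\section{Application to leaky ReLU encoders}\label{sec:relu}
The classes just constructed are artificial, but ordinary networks show the same transition. Let $\mathcal N(w,L)$ consist of the restrictions to $M$ of all fully connected networks $\R^N\to\R^l$ with $L$ hidden layers of width $w$ and an affine output layer. The activation is $\varsigma(t)=\max\{t,\alpha t\}$ with a fixed $\alpha\in[0,1)$. Weights and biases are arbitrary real numbers.

\begin{theorem}\label{thm:relu}
Let $\gamma$ be given by \eqref{eq:gamma}, and let $\cF_n=\mathcal N(w_n,L_n)$, where $\eps_n\to0$, $w_n\to\infty$ and $L_n/\log(n/\eps_n)\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\dfrac{n\eps_n}{w_n^2L_n^2\log n}\to\infty$, then almost surely $E_n$ converges variationally to $\cE$ on $\cF_n$, and the conclusions of Corollary~\ref{cor:min} hold.
\item If $l\ge m$ and $\dfrac{n\eps_n\log(n/\eps_n)}{w_n^2L_n^2}\to0$, then $E_n$ collapses on $\cF_n$ in probability.
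\end{enumerate}
\end{theorem}

For example, let $l\ge m$, $w\asymp\eps^{-\beta}$, $L\asymp\log^2(1/\eps)$ and $n\asymp\eps^{-\kappa}$ with $\beta,\kappa>0$. The $\Gamma$-limit is $\cE$ if $\kappa>1+2\beta$, and it is $0$ if $\kappa<1+2\beta$.

\subsection{Tools from network approximation}
The identities $t_+=(\varsigma(t)+\alpha\varsigma(-t))/(1-\alpha^2)$ and $t=t_+-(-t)_+$ show that $\mathcal N(w,L)$ contains all ReLU networks of width at most $w/2$ and depth at most $L$, provided $w\ge4l$. We may thus use the ReLU activation in constructions. We rely on three known results.
\begin{enumerate}[label=(N\arabic*)]
\item For $s\ge W$ polynomials $f_j$ of degree at most $k$ in $W$ variables, the vector $(\chi_{\{f_j>0\}})_{j\le s}$ takes at most $2(2esk/W)^W$ values. This is Warren's bound in the form stated in \cite[Section 4]{BHLM}. For arbitrary $s\ge1$, the number is therefore at most $(4esk)^W$.
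\item With $h(t)=2\min\{t,1-t\}$ one has $|t^2-t+\sum_{j=1}^J4^{-j}h^{\circ j}(t)|\le4^{-J-1}$ on $[0,1]$; see \cite[proof of Proposition 2]{Yarotsky}. The sum is computed with bounded width and depth $O(J)$, and products reduce to squares by polarization. So a fixed polynomial map can be approximated on a bounded set, with uniform error $\delta$, by a ReLU network of bounded width and depth $O(\log(1/\delta))$.
\item For $w\ge8$, a continuous piecewise linear function on $[0,1]$ with at most $k\ge1$ breakpoints is a ReLU network of width $w$ and depth $2\lceil k/((w-2)\lfloor(w-2)/6\rfloor)\rceil$; see \cite[Section 3]{DDFHP}.
\end{enumerate}

The next lemma is the bit extraction construction of \cite{VYS}, combined with (N3). A sharper form is proved in \cite{YY}. We include the short argument for completeness.

\begin{lemma}\label{lem:memo}
There is an absolute constant $c>0$ with the following property. Let $P,w,L,k$ be positive integers with $cw\ge1$, $cL\ge P$ and $k\le cw^2L^2/P$. Let $s_1<\dots<s_k$ be points of $[0,1)$ with gaps at least $2^{2-P}$, and let $y_1,\dots,y_k\in[0,1)$. Then some ReLU network $f$ of width at most $w$ and depth at most $L$ satisfies $|f(s_j)-y_j|\le2^{-P}$ for all $j$.
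\end{lemma}
\begin{proof}
Let $\tilde s_j,\tilde y_j$ be the truncations of $s_j,y_j$ to $P$ binary digits. Split the indices into consecutive blocks of length $G=\lfloor c'L/P\rfloor$, where $c'$ is a small constant and $c$ is much smaller than $c'$. Encode each block by the number $\theta\in[0,1)$ whose $2GP$ digits list its pairs $(\tilde s_j,\tilde y_j)$, padding the last block with zeros. A piecewise linear function with at most $2\lceil k/G\rceil$ breakpoints sends each $s_j$ to the code of its block. By (N3), we can compute it, and carry the input $s$ along, with width $w$ and depth at most $C(1+cL/c')\le L/2$.

The first digit of $\theta$ is $\beta=\min\{1,(2^{2GP}(\theta-\frac12)+1)_+\}$, and $2\theta-\beta$ holds the remaining digits. Iterating, a network of bounded width and depth $CGP\le L/2$ reads the pairs of the block one after another and accumulates
\[
\sum_j\min\{\tilde y_j,\ (2-2^P|s-\tilde s_j|)_+\}.
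\]
For $s=s_j$, the $j$-th term equals $\tilde y_j$ and all other terms vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}
\begin{proof}[Proof of (i)]
Networks with rational parameters give (F1). Polynomial maps with rational coefficients are dense in $H^2$. By (N2), each of them is approximated with error $\delta_n=\eps_n^3n^{-6}$ using bounded width and depth $O(\log(n/\eps_n))$. So (F2) holds in the form (b).

We estimate the entropy by counting layer by layer, as in \cite{BHLM}. Write $w=w_n$ and $L=L_n$. The networks have $W\le Cw^2L$ parameters. Fix a level $t$ and $2n$ pairs, which involve $6n$ inputs. On a set of parameters where the activation pattern of the first $j-1$ layers at these inputs is fixed, the $6nw$ preactivations of layer $j$ are polynomials of degree at most $j$ in the parameters. By (N1), there are at most $(24enwL)^{WL}$ activation patterns in total.

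For each pattern, the outputs are polynomials of degree at most $L+1$. With $S=|\partial^1_{\eps_n}\phi|^2$, the inequality $\ell_{\eps_n}[\phi]>t$ at a given pair reads
\[
\big(S+\lambda|\partial^2_{\eps_n}\phi|^2-2-c_0^2-t\big)(S+c_0^2)+(1+c_0^2)^2>0,
\]
which has degree at most $4(L+1)$. One more use of (N1) yields
\[
\cH_n\le WL\log(24enwL)+W\log(32en(L+1))\le Cw^2L^2\log(nwL).
\]
The hypothesis implies $wL\le n$ for large $n$, and hence $(\cH_n+\log n)/(n\eps_n)\to0$. So Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\begin{proof}[Proof of (ii)]
We verify the hypothesis of Lemma~\ref{lem:torn}(iii). Fix $\phi\in\cT$; constants may depend on it. Let $\clip(y,r)=\max\{-r,\min\{y,r\}\}$, applied componentwise, and let $D_i$ be the Euclidean distance to $\R^N\setminus Q_i$. The functions $\clip$, $D$ and $D_i$ are built from finitely many maxima and minima of affine functions, so they are ReLU networks of fixed size.

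By (N2) there are networks $\tilde\psi_i$ of bounded width and depth $o(L_n)$ with $|\tilde\psi_i-\psi_i|\le\delta_n$ and $|\tilde\psi_i|\le C_0$ on $M$. Put
\[
\phi_n^0=\sum_i\clip\Big(\tilde\psi_i,\ \frac{C_0D_i}{C_E\eps_n}\Big).
\]
On $Q_i$ we have $D_i=D$, and all other $D_{i'}$ vanish. So $|\phi_n^0|\le C_0$ on $M$, and $|\phi_n^0-\phi|\le\delta_n$ on $M\cap\{D\ge C_E\eps_n\}$. By \eqref{eq:slab}, $\phi_n^0$ is within $\delta_n$ of the target at every sample point in this set. Let $z_1,\dots,z_k$ be the remaining sample points. By \eqref{eq:slab} again, $\EE k\le Cn\eps_n$.

With probability tending to one, all sample points are at least $c\eps_nn^{-3}$ apart. Within a triple this follows from \eqref{eq:short}. Two points of different triples have distance less than $n^{-3}$ with probability at most $Cn^{-3}$, and there are at most $9n^2$ such pairs. Next, a uniformly random unit vector $\vartheta\in\R^N$ satisfies $|\vartheta\cdot y|\le r|y|$ with probability at most $Cr$ for fixed $y\ne0$. A union bound thus provides a direction $\vartheta$ for which the numbers $\vartheta\cdot z_j$ are at least $c\eps_nn^{-5}$ apart, with a smaller $c$.

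Rescale these numbers, and the components of the bounded vectors $y(z_j)-\phi_n^0(z_j)$, affinely into $[0,1)$. Apply Lemma~\ref{lem:memo} to each of the $l$ components, with $P=\lceil C\log(n/\eps_n)\rceil$ for a large $C$, width $\lfloor w_n/(4l)\rfloor$ and depth $\lfloor L_n/2\rfloor$. Since $\EE k=o(w_n^2L_n^2/P)$, Markov's inequality shows that its hypotheses hold with probability tending to one. We obtain a network $f$ with
\[
|f(z_j)-y(z_j)+\phi_n^0(z_j)|\le\delta_n\qquad\text{for }j=1,\dots,k .
\]
Finally, set
\[
\phi_n=\phi_n^0+\clip\big(f,\ C'(C_E\eps_n-D)_+\big),
\]
where the weight $C'$ depends on the sample and is so large that no clipping occurs at $z_1,\dots,z_k$. Then $\phi_n=\phi_n^0$ on $\{D\ge C_E\eps_n\}$, and $\phi_n$ conceals the seam of $\phi$. It is a ReLU network of width at most $w_n/4+C$ and depth at most $L_n/2+o(L_n)$. Hence it belongs to $\cF_n$ for large $n$.
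\end{proof}

\section{Some open questions}\label{sec:open}
Theorem~\ref{thm:sharp} settles the sample size for classes restricted only by their entropy. For networks, a factor $\log n\cdot\log(n/\eps)$ separates the two parts of Theorem~\ref{thm:relu}, and the exact threshold is not determined here. In the critical regime, tears and creases might have a finite cost, which would lead to a free discontinuity functional in the limit. We have also not shown that the condition in Theorem~\ref{thm:main}(i) is optimal for regular classes with $K_n=o(1/\eps_n)$. Finally, our convergence statements for encoders concern approximate global minimizers. Whether gradient-based training below the threshold finds torn encoders, or avoids them, is a separate question.

\begin{thebibliography}{99}
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20 (2019), no.~63.
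\bibitem{BB} F.~M. Bersetche, J.~P. Borthagaray. A deep first-order system least squares method for solving elliptic PDEs. arXiv:2204.07227.
\bibitem{Borghol} R.~Borghol. Some properties of Sobolev spaces. \emph{Asymptot. Anal.} 51 (2007), 303--318.
\bibitem{BBM} J.~Bourgain, H.~Brezis, P.~Mironescu. Another look at Sobolev spaces. In \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001, 439--455.
\bibitem{BRRW21} J.~Braunsmann, M.~Rajkovi\'c, M.~Rumpf, B.~Wirth. Learning low bending and low distortion manifold embeddings. \emph{CVPR Workshops} (2021), 4416--4424.
\bibitem{BRRW24} J.~Braunsmann, M.~Rajkovi\'c, M.~Rumpf, B.~Wirth. Convergent autoencoder approximation of low bending and low distortion manifold embeddings. \emph{ESAIM Math. Model. Numer. Anal.} 58 (2024), 335--361. arXiv:2208.10193.
\bibitem{Brusca} G.~C. Brusca, D.~Donati, S.~Scalabrino, C.~Trifone, E.~Voglino. $\Gamma$-convergence of convolution-type functionals for free discontinuity problems. arXiv:2603.24192.
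\bibitem{DDFHP} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.} 55 (2022), 127--172. arXiv:1905.02199.
\bibitem{GTS} N.~Garc\'ia Trillos, D.~Slep\v cev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.} 220 (2016), 193--241.
\bibitem{Gobbino} M.~Gobbino. Finite difference approximation of the Mumford--Shah functional. \emph{Comm. Pure Appl. Math.} 51 (1998), 197--228.
\bibitem{KM} A.~Kreuml, O.~Mordhorst. Fractional Sobolev norms and BV functions on manifolds. \emph{Nonlinear Anal.} 187 (2019), 450--466.
\bibitem{LRS} T.~Liang, A.~Rakhlin, K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT} (2015).
\bibitem{Makridakis} C.~G. Makridakis. Variational principles and machine learning: a numerical analysis and PDE perspective. arXiv:2611.34314.
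\bibitem{Mendelson} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62 (2015), no.~3.
\bibitem{MZ} J.~M\"uller, M.~Zeinhofer. Deep Ritz revisited. arXiv:1912.03937.
\bibitem{Ponce} A.~C. Ponce. A new approach to Sobolev spaces and connections to $\Gamma$-convergence. \emph{Calc. Var. Partial Differential Equations} 19 (2004), 229--255.
\bibitem{VC} V.~N. Vapnik, A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16 (1971), 264--280.
\bibitem{VYS} G.~Vardi, G.~Yehudai, O.~Shamir. On the optimal memorization power of ReLU neural networks. \emph{ICLR} (2022).
\bibitem{YY} X.~Yang, Y.~Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589.
\bibitem{Yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017), 103--114.
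\end{thebibliography}
\end{document}
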